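# Multi-Agent Reinforcement Learning with Subadditive Reward: Decentralization Costs the Square Root of the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a team of agents with independent dynamics loses by acting without communication. Existing approximation guarantees need a submodular team reward. We assume only that the reward is monotone and subadditive. For horizon $H$ and model size $n$, we prove that independent Markov policies come within a factor $O(\sqrt H\log^2 n+\log^3 n)$ of the best centralized policy. A polynomial-time algorithm attains this factor against any centralized policy after observing a single episode of it. Both the exponent $1/2$ and the exponent $3$ are optimal. The loss can be $H^{1/2-o(1)}$ while $\log n=H^{o(1)}$, and it can be $\Omega((\log n/\log\log n)^3)$ when $H=2$.

## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) often trains a team centrally and then deploys one local policy per agent. This is justified only if local policies can compete with a controller that sees every state. We call the ratio between the two optimal values the *price of decentralization*.

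Chen et al. (2026) bound this price for agents with independent transitions and a monotone submodular reward. Their greedy algorithm finds a decomposable policy with half the centralized value, up to an arbitrarily small error. Their result raises a basic question: which property of the reward makes communication dispensable?

Submodularity describes agents that should avoid duplicating each other. It fails in many tasks where they should agree. In a *rendezvous* task, the reward is the largest fraction of the team found at one location. In map merging, it may be the largest fraction of robots whose reports fit one global map. Here an agent can become more useful when others join it. Both rewards are still *subadditive*: two groups together earn at most the sum of what they earn separately.

For $K$ agents, subadditivity bounds the price by $K$, because one can optimize the best single agent. It is not evident that much more is possible, since the right plan to agree on may depend on everyone's private state. We show that the dependence on $K$ is in fact polylogarithmic. The horizon, which does not affect the submodular ratio, becomes the main cost.

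Write $n=4KSAH$, where $S$ and $A$ count local states and actions. We make three contributions.

1. **Upper bound and algorithm.** For every monotone subadditive reward, the price is $O(\sqrt H\log^2n+\log^3n)$. Our algorithm converts one episode of any centralized policy into a decomposable policy with this guarantee (Section 4.2). It extends to unknown transitions (Section 4.3).
2. **The square root is necessary.** No bound of the form $H^{1/2-\gamma}\operatorname{polylog}n$ with $\gamma>0$ holds, even for rendezvous (Section 4.4).
3. **The cube is necessary.** At any constant horizon $H\ge2$, the worst-case price is $(\log n)^{3-o(1)}$. The same methods give $\widetilde\Theta(H^2)$ for rewards on whole trajectories (Section 4.4).

## 2 Related Work

### 2.1 Decentralized Multi-Agent Reinforcement Learning

Becker et al. (2004) studied transition-independent decentralized MDPs, and Kumar et al. (2017) gave guarantees for submodular rewards. The closest work is Chen et al. (2026), whose dynamics and centralized benchmark we adopt. Zolfimoselo et al. (2026) treat submodular trajectory rewards under a curvature condition.

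For a single decision, the inverse of our price is the *strategy representability gap* of Fujii (2025). For submodular welfare, he shows that it is $1-1/e$ with independent types and $\Theta(1/\sqrt K)$ with correlated types. The first result uses the correlation gap (Agrawal et al., 2012). These constant factors are better than our bound when the reward is submodular. We know of no comparable earlier bound for subadditive rewards, even for a single decision.

Distilling a centralized teacher into independent actors is also used in practice (Lee et al., 2026). We give a worst-case multiplicative guarantee for this task.

### 2.2 Subadditive Functions, Containers and Codes

Normalized monotone submodular functions are XOS, meaning maxima of nonnegative additive functions. XOS functions are in turn subadditive (Lehmann et al., 2006).

Our algorithm uses the idea behind the container method: a small *fingerprint* of a set determines a restricted *container* for the whole set (Kleitman and Winston, 1982; Balogh et al., 2015; Saxton and Thomason, 2015). The version closest to ours is that of Campos and Samotij (2024), which selects fingerprints through a random process.

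We also use Owen's (1972) diagonal integral, entropy maximization over occupancies (Hazan et al., 2019), and the threshold argument of Samuel-Cahn (1984). Our tail bound is a direct-product argument in the style of Nisan et al. (1999).

One lower bound adapts the row-and-column equality test from simultaneous communication (Ambainis, 1996; Babai and Kimmel, 1997). The other decodes a tensor-like code in small space, an idea also used for streams by Gupta et al. (2024).

## 3 Preliminaries

### 3.1 Multi-Agent MDP

There are $K$ agents, a local state space of size $S$, a local action space of size $A$, and $H$ steps. The initial states are fixed. If agent $i$ takes action $a$ in state $s$ at step $h$, its next state has law $P_{i,h}(\cdot\mid s,a)$. Given the history and the joint action, the agents move independently.

### 3.2 Episodes and Policies

An *element* is a tuple $v=(h,i,s,a)$, and its *slot* is $(h,i)$. A *configuration* is a set with at most one element per slot. An episode is recorded as the configuration $D$ of elements that occurred. We write $U_h$ for the part of $U$ at step $h$, and $U+v$ for $U\cup\{v\}$. An element is *free for $U$* if $U$ leaves its slot empty.

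We distinguish three classes of policies, all of which may be randomized.

- A *centralized* policy may use the entire joint history.
- In a *decentralized* policy, each agent uses its own history and a shared seed that is independent of the transition noise.
- In a *decomposable* policy, each agent uses only the step, its current state and private randomness.

Our upper bound produces decomposable policies. Our lower bounds hold against all decentralized policies.

### 3.3 Subadditive Rewards

The reward at step $h$ is $f_h(D_h)\in[0,1]$. An oracle evaluates $f_h$ on configurations.

**Assumption 1.** We have $f_h(\emptyset)=0$. Whenever $U\cup U'$ is a configuration at step $h$,
$$f_h(U)\le f_h(U\cup U')\le f_h(U)+f_h(U').$$

This includes the rewards of Chen et al. (2026) after subtracting $f(\emptyset)$. The value of a policy is $V^\pi=\mathbb E_\pi\sum_hf_h(D_h)$. Let $V^*$ and $V^{\rm dec}$ be the optimal centralized and decentralized values. The price of decentralization is $V^*/V^{\rm dec}$.

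## 4 Main Results

### 4.1 Challenges and Value Decomposition

#### 4.1.1 Challenges

*Some restriction on the reward is needed.* Let agent 2 have a uniform state in $[A]$. Pay 1 only if both agents are present and agent 1 names that state. This reward is monotone, and its price is $A$.

*Copying marginals fails.* Suppose a teacher sends all agents to one uniformly random location out of $K^2$. Its rendezvous reward is 1. Independent agents with the same marginals earn $O(1/K)$.

*The reward oracle alone is insufficient.* Take $H=S=1$, $A=K$ and $k=\lceil\log_2K\rceil$. For a uniformly random joint action $U^*$, set
$$f(U)=\max\{\min(|U|,k),\,|U\cap U^*|\}/K.$$
This reward is XOS and has optimum 1. A fixed configuration shares more than $k$ elements with $U^*$ with probability at most $1/k!=K^{-\omega(1)}$. Hence every algorithm with polynomially many queries, including greedy, has expected value $O(\log K/K)$. We therefore also give the algorithm one episode of a centralized policy, called the *demonstration*.

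#### 4.1.2 Occupancies and Blocks

Let $\mathcal P$ be the polytope of nonnegative vectors $x$, indexed by elements, that put unit mass on each agent's initial state at step 1, put no other mass at that step, and satisfy
$$\sum_{a'}x_{(h+1,i,s',a')}=\sum_{s,a}x_{(h,i,s,a)}P_{i,h}(s'\mid s,a).$$
Under any centralized policy, the *occupancy* $(\Pr[v\in D])_v$ lies in $\mathcal P$. Conversely, each $x\in\mathcal P$ is the occupancy of the decomposable policy $\pi^x$ that chooses actions in proportion to $x$. For a set $C$ of elements, put
$$x(C)=\sum_{v\in C}x_v,\qquad M(C)=\max_{x\in\mathcal P}x(C).$$

Let $p\ge0$ have mass at most 1 in each slot. The random configuration $X(p)$ fills the slots independently, choosing $v$ with probability $p_v$ and otherwise leaving the slot empty. For a *block* $J\subseteq[H]$, let $E_J$ be the set of elements with step in $J$, and define
$$g_J(U)=\sum_{h\in J}f_h(U_h),\qquad F_J(p)=\mathbb E\,g_J(X(p)).$$
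The function $g_J$ is monotone and subadditive, and $F_J$ is nondecreasing. Rewards add over time, and agents are independent under $\pi^x$. So for any partition of $[H]$ into blocks,
$$V^{\pi^x}=\sum_JF_J(x).\tag{1}$$

#### 4.1.3 Marginal Scores

Fix $J$, restrict to $E_J$, and write $g,F$ for $g_J,F_J$. Let $X_T(p)$ be $X(p)$ with the slots used by $T$ emptied. For $v$ free for $T$, define the *score*
$$\psi_T(v)=\int_0^1\mathbb E\Big[g\big((T+v)\cup X_{T+v}(tp)\big)-g\big(T\cup X_{T+v}(tp)\big)\Big]\,dt .$$
The difference inside the expectation lies in $[0,1]$. The next lemma takes the place of diminishing returns. It is proved in Appendix A.

**Lemma 1.** Let $T=\{v_1,\dots,v_m\}$ be a configuration. Then

(a) $g(T)\le F(p)+\sum_{r=1}^m\psi_{\{v_1,\dots,v_{r-1}\}}(v_r)$;

(b) $\sum_{v\text{ free for }T}p_v\,\psi_T(v)\le F(p)$.

### 4.2 Fingerprint Policy Distillation for Known $P$

The algorithm solves two kinds of optimization problem. The first is the linear program
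$$\Lambda(\delta)=\max_{x\in\mathcal P}\sum_{v\in E_J}x_v\,(g(\{v\})-\delta)^+ .$$
The second is defined whenever $M(C)\ge\mu$. With $\operatorname{Ent}(y)=\sum_vy_v\ln(1/y_v)$, it is
$$\Psi(C)=\max\{\operatorname{Ent}(y):\ x\in\mathcal P,\ 0\le y\le x,\ \operatorname{supp}y\subseteq C,\ y(C)=\mu\}.$$
The routine $\texttt{Spread}(C,\mu)$ deterministically finds a feasible pair with $\operatorname{Ent}(y)\ge\Psi(C)-\mu/5$ and returns its $x$. A piecewise-linear approximation of the entropy reduces this to a polynomial-size linear program.

**Algorithm 1: Fingerprint Policy Distillation**

```
Input: model P, reward oracle, demonstration D, accuracy ε ∈ (0,1)
 1  G ← min{H, ⌈√H · ln n⌉};  z ← 1/G;  ε' ← ε/(2H)
 2  split [H] into G blocks of at most ⌈H/G⌉ steps
 3  for each block J:
 4     x^J ← the x in BlockSearch(J,z) with the largest estimate of F_J(zx)
 5  return the decomposable policy with occupancy z·Σ_J x^J

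BlockSearch(J,z):
 6  R ← ⌊4 ln n⌋+1;  k₀ ← least power of two ≥ K|J|;  L ← ∅
 7  for δ in Δ = {ε', 2ε', 4ε', ...}, up to the first value above n:
 8     add to L a maximizer x^δ of Λ(δ)
 9     B ← D ∩ E_J
10     for k = k₀, k₀/2, ..., 1:
11        C ← E_J;  μ ← 8k/z
12        repeat at most R times, while M(C) ≥ μ:
13           x ← Spread(C,μ);  add x to L;  T ← ∅
14           while |T| < k and some v ∈ B∖T has ψ̂_T(v) < 2δ/k:  T ← T+v
15           if |T| = k:  B ← B∖T and restart from line 11
16           C ← C ∩ (T ∪ {v free for T : ψ̂_T(v) ≥ 2δ/k})
17  return L
```

**Algorithm description.** We call $T$ a fingerprint and $C$ a container. The number $\hat\psi_T(v)$ is a sample average that estimates $\psi_T(v)$, for $p=zx$, to accuracy $\delta/k$. It is stored under the key $(\delta,k,C,T,v)$ and reused if that key recurs. Line 5 gives the same occupancy as letting each agent independently choose a random block $J$ and follow $x^J$.

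**Technical overview.** Suppose that every candidate $x$ for a block satisfies $F(zx)\le\delta$. We show that the demonstration then has small value as well.

*Part I: Compression.* A fingerprint that reaches size $k$ has value at most $4\delta$, so it can be discarded cheaply. A smaller fingerprint determines a container that holds all of $B$ but has little mass under $x$. The entropy $\Psi$ then drops. After $O(\log n)$ rounds, no policy visits the container often in expectation.

*Part II: Independence.* The final container is described by $O(k\log^2n)$ bits. Because transitions are independent, even a centralized policy is exponentially unlikely to visit a fixed container of this kind often. A union bound over descriptions shows that $B$ is small.

*Part III: Balancing the blocks.* One agent's visits within a block may be perfectly correlated, so the union bound costs a factor $|J|\log^2n$. Dividing the team among blocks costs a factor $G$. These costs add rather than multiply, because the scores are computed at the reduced participation rate $z$. Balancing them gives $\sqrt H$.

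**Theorem 1.** *Under Assumption 1, let $D$ be one episode of any centralized policy $\pi^\circ$. Algorithm 1 runs in time polynomial in the model size and $1/\varepsilon$. It returns a decomposable policy $\pi$ with*
$$\mathbb E\,V^\pi\ge\frac{V^{\pi^\circ}}{\Gamma}-\varepsilon,\qquad \Gamma=O\big(\log(2KH)\cdot\log n\cdot(\sqrt H+\log n)\big).$$
*The expectation is over $D$ and the algorithm's samples. In particular, some decomposable policy has value at least $V^*/\Gamma$.*

The proof is in Appendix B. The algorithm never queries $\pi^\circ$ or needs a description of it. Thus any efficient centralized planner with approximation factor $\alpha$ yields an efficient decentralized planner with factor $\alpha\Gamma$, up to the additive error.

### 4.3 Unknown Transition Dynamics

The agents can explore their own dynamics simultaneously and then run Algorithm 1 on the estimated model.

**Corollary 1.** *Theorem 1 remains true for unknown $P$ if the algorithm may first run $\operatorname{poly}(n,1/\varepsilon)$ exploration episodes.*

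The proof is in Appendix C.

### 4.4 Lower Bounds

In the first construction, each agent's dynamics check that its sequence of locations encodes its private type. A controller who knows all the types can choose one sequence that passes every check. A sequence agreed in advance can be followed only rarely.

**Theorem 2.** *For infinitely many $H$, there is an instance with a rendezvous reward and $K=\sqrt{H-1}$ agents such that*
$$\log n\le 2^{O(\sqrt{\log H}\,\log\log H)}\qquad\text{and}\qquad \frac{V^*}{V^{\rm dec}}\ge\frac{\sqrt H}{2^{O(\sqrt{\log H}\,\log\log H)}} .$$

In the second construction, groups of $t^2$ agents can agree under central control but almost never agree otherwise. Arranging the groups in a tree with $t$ levels loses another factor $t$.

**Theorem 3.** *For infinitely many $n$, there is an instance with $H=2$ and an XOS reward such that $V^*/V^{\rm dec}=\Omega((\log n/\log\log n)^3)$.*

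Without additivity over time, the exponent of $H$ changes.

**Corollary 2.** *Suppose the total reward is a normalized monotone subadditive function of the set of (agent, trajectory) pairs. Then $V^*/V^{\rm dec}=O(H^2\log^3n)$. The ratio can be $\Omega(H^2)$ with $n=\operatorname{poly}(H)$.*

The proofs are in Appendix D. They leave two gaps. At constant horizon, our bounds differ by a factor $(\log\log n)^3$. Also, Theorem 2 uses state and action spaces that are superpolynomial in $H$. We do not know whether $\sqrt H$ is necessary when $n=\operatorname{poly}(H)$.

## Impact Statement

This work is theoretical. Its guarantees concern expected reward and do not certify the safety of a deployed team.

# Appendix

## A Appendix for Section 4.1

**Proof of Lemma 1.** (a) Let $\Phi(T)=\int_0^1\mathbb E\,g(T\cup X_T(tp))\,dt$. Monotonicity gives $g(T)\le\Phi(T)$ and $\Phi(\emptyset)\le F(p)$. It also gives
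$$\Phi(T+v)=\psi_T(v)+\int_0^1\mathbb E\,g(T\cup X_{T+v}(tp))\,dt\le\psi_T(v)+\Phi(T).$$
Apply this inequality to $v_1,\dots,v_m$ in turn.

(b) The function $\varphi(t)=\mathbb E\,g(T\cup X_T(tp))$ is affine in the distribution of each free slot. Differentiate slot by slot and integrate over $t\in[0,1]$ to obtain
$$\sum_{v\text{ free for }T}p_v\psi_T(v)=\varphi(1)-\varphi(0)=\mathbb E\,g(T\cup X_T(p))-g(T).$$
By subadditivity and monotonicity, this is at most $\mathbb E\,g(X_T(p))\le F(p)$. ∎

## B Appendix for Section 4.2

Fix a block $J$ with $j=|J|$ and a rate $z\in(0,1]$. Put
$$\Gamma_0=16/z+j(R+4)\ln n,\qquad \ell=\log_2(4Kj).$$
The loop over $k$ has at most $\ell$ iterations, which we call *phases*.

### B.1 Key Lemmas

**Lemma 2 (Visits to a fixed set).** For every fixed $C\subseteq E_J$, every centralized policy and every $t\ge0$,
$$\Pr\big[|D\cap C|>(e-1)M(C)+jt\big]\le e^{-t}.$$

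*Proof.* Set $u_{i,H+1}=1$ and
$$u_{i,h}(s)=\max_a\ e^{\mathbf 1[(h,i,s,a)\in C]/j}\sum_{s'}P_{i,h}(s'\mid s,a)\,u_{i,h+1}(s').$$
Let $N_{<h}$ count the team's visits to $C$ before step $h$, and let $s_h^i$ be the state of agent $i$. Given the history and any joint action, the next states are independent. Hence $e^{N_{<h}/j}\prod_iu_{i,h}(s_h^i)$ is a supermartingale, and
$$\mathbb E\,e^{|D\cap C|/j}\le\prod_iu_{i,1}(s^i_1).$$

The maximizing actions define a local policy for each agent $i$. Let $N_i\in[0,j]$ be its number of visits to $C$ under that policy. Then
$$u_{i,1}(s_1^i)=\mathbb E\,e^{N_i/j}\le1+(e-1)\,\mathbb EN_i/j.$$
Since $\sum_i\mathbb EN_i\le M(C)$, the product is at most $e^{(e-1)M(C)/j}$. Markov's inequality finishes the proof. ∎

**Lemma 3 (Entropy decrease).** Let $\mu\ge1$ and $M(C)\ge\mu$. Then $0\le\Psi(C)\le\mu\ln n$. Moreover, let $x=\texttt{Spread}(C,\mu)$, and let $C'\subseteq C$ satisfy $x(C')\le\mu/4$ and $M(C')\ge\mu$. Then $\Psi(C')\le\Psi(C)-\mu/4$.

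*Proof.* A feasible $y$ has entries in $[0,1]$, total mass $\mu$ and at most $n$ coordinates. This gives the first claim.

Let $y\le x$ be the vector found by $\texttt{Spread}$, and let $y'$ attain $\Psi(C')$. Their average $w$ is feasible for $C$, and $w(C')\le5\mu/8$. By the log-sum inequality,
$$2\operatorname{Ent}(w)-\operatorname{Ent}(y)-\operatorname{Ent}(y')=\sum_vy_v\ln\frac{y_v}{w_v}+\sum_vy'_v\ln\frac{y'_v}{w_v}\ge0+\mu\ln\frac85 .$$
Therefore
$$\Psi(C')\le2\Psi(C)-(\Psi(C)-\mu/5)-\mu\ln(8/5)\le\Psi(C)-\mu/4.\qquad∎$$

**Lemma 4 (Large single elements).** $F(zx^\delta)\ge\min\{\delta,z\Lambda(\delta)\}$.

*Proof.* Call $v$ *large* if $g(\{v\})>\delta$, and let $X=X(zx^\delta)$. Let $\rho_h$ be the probability that $X_h$ contains a large element. Let $\lambda_h$ be the contribution of step $h$ to $z\Lambda(\delta)$.

A large $v$ at step $h$ is the only large element of $X_h$ with probability at least $zx_v^\delta(1-\rho_h)$. By monotonicity,
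$$\mathbb Ef_h(X_h)\ge\delta\rho_h+(1-\rho_h)\lambda_h\ge\min\{\delta,\lambda_h\}.$$
Finally, $\sum_h\min\{\delta,\lambda_h\}\ge\min\{\delta,\sum_h\lambda_h\}$. ∎

### B.2 High Probability Event

Each restart shrinks $B$, so there are at most $Kj$ restarts for each $\delta$. Hence $\texttt{BlockSearch}$ uses at most $Q=\operatorname{poly}(n,\log(1/\varepsilon'))$ score estimates.

By Hoeffding's inequality, $O((k/\delta)^2\log(nQ))$ samples make an estimate accurate to within $\delta/k$, except with probability $1/(2nQ)$. The samples are fresh when a key is first used. So all estimates used are accurate with probability at least $1-1/(2n)$, and the running time is polynomial.

The quantity being estimated is determined by its key. We may therefore regard the entire table of estimates as drawn in advance, independently of $D$. Given the table, let $\mathcal C_{\delta,k}$ be the family of sets obtainable from $E_J$ by at most $R$ applications of line 16, using arbitrary configurations $T$ with $|T|<k$. There are fewer than $n^k$ such configurations, so $|\mathcal C_{\delta,k}|\le n^{kR}$.

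Let $\delta_0$ be the least $\delta\in\Delta$ with $z\Lambda(\delta)\le\delta$. This number is deterministic. Let $\mathcal E$ be the event that both of the following hold.

1. All score estimates used are accurate.
2. For every $\delta\in\Delta\cap[\delta_0,n\delta_0]$, every phase $k$, and every $C\in\mathcal C_{\delta,k}$ with $M(C)<\mu=8k/z$,
$$|D\cap C|\le2\mu+j(kR+4)\ln n\le k\Gamma_0.\tag{2}$$

**Lemma 5.** $\Pr[\mathcal E]\ge1-1/n$.

*Proof.* Condition on the table and apply Lemma 2 with $t=(kR+4)\ln n$. There are at most $n^2$ relevant pairs $(\delta,k)$. Thus the second condition fails with probability at most $n^2\cdot n^{kR}\cdot n^{-kR-4}\le1/(2n)$. The first fails with probability at most $1/(2n)$. ∎

### B.3 Proof of Main Theorem

**Proposition 1.** Let $L$ be the output of $\texttt{BlockSearch}(J,z)$, and let $b=\max_{x\in L}F(zx)$. Then
$$\mathbb E\,g(D)\le20\,\Gamma_0\,\ell\,(\mathbb Eb+\varepsilon').$$

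*Proof.* **Step 1: Choosing a scale.** Let $\delta^*$ be the least grid value strictly above $b$, so that $\delta^*\le2b+\varepsilon'$. Lemma 4 gives $\min\{\delta^*,z\Lambda(\delta^*)\}\le b<\delta^*$. Hence $z\Lambda(\delta^*)<\delta^*$, and so $\delta^*\ge\delta_0$.

Define
$$\Xi=\sum_{v\in D\cap E_J}(g(\{v\})-\delta_0)^+.$$
The occupancy of the demonstration lies in $\mathcal P$, so $\mathbb E\,\Xi\le\Lambda(\delta_0)\le\delta_0/z$. Subadditivity gives
$$g(U)\le|U|\delta_0+\Xi\quad\text{for all }U\subseteq D\cap E_J.\tag{3}$$

In Steps 2 and 3, assume that $\mathcal E$ holds and $\delta^*\le n\delta_0$, and consider the iteration $\delta=\delta^*$. Every $x$ used in it satisfies $F(zx)\le\delta$.

**Step 2: One phase.** Each element added in line 14 has true score below $3\delta/k$. By Lemma 1(a), a set $T$ discarded in line 15 has $g(T)\le4\delta$.

If line 16 is reached, every element of $B\setminus T$ has estimated score at least $2\delta/k$. The update therefore preserves $B\subseteq C$. Every retained element outside $T$ has true score at least $\delta/k$. By Lemma 1(b), the new container $C'$ satisfies
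$$x(C')\le|T|+\frac k\delta\cdot\frac{F(zx)}z\le\frac{2k}z=\frac\mu4.$$

Since $R>4\ln n$, Lemma 3 shows that $M(C)\ge\mu$ cannot still hold after $R$ consecutive updates. The phase thus ends with $B\subseteq C$ for some $C\in\mathcal C_{\delta,k}$ with $M(C)<\mu$. By (2), it ends with $|B|\le k\Gamma_0$.

**Step 3: Adding the phases.** The first phase discards at most one set, because $|B|\le k_0$. Every later phase starts with $|B|\le2k\Gamma_0$, so it discards at most $2\Gamma_0$ sets. At most $\Gamma_0$ elements survive the last phase. By subadditivity and (3),
$$g(D)\le\ell\cdot2\Gamma_0\cdot4\delta^*+\Gamma_0\delta_0+\Xi\le9\Gamma_0\ell\,\delta^*+\Xi.$$

**Step 4: The remaining cases.** By (3), we always have $g(D)\le n\delta_0+\Xi$. So the bound of Step 3 also holds when $\delta^*>n\delta_0$. In every case,
$$g(D)\le9\Gamma_0\ell\,\delta^*+\Xi+n\delta_0\,\mathbf 1[\mathcal E^c].$$
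Take expectations, and use Lemma 5, $\delta_0\le\delta^*$ and $\Gamma_0\ge1+1/z$. This gives $\mathbb E\,g(D)\le10\Gamma_0\ell\,\mathbb E\delta^*$, which implies the claim. ∎

**Proof of Theorem 1.** Line 1 gives $1/z\le\sqrt H\ln n+1$ and $j\le\sqrt H/\ln n+1$. Hence every block has
$$\Gamma_0=O(\sqrt H\log n+\log^2n),\qquad \ell=O(\log(2KH)).$$
Let $\Gamma$ be the largest value of $20\Gamma_0\ell$ over the blocks.

In line 4, polynomially many samples estimate all candidates for a block to within $\varepsilon'/4$, except with probability $\varepsilon'/(2H)$. The selection then loses at most $\varepsilon'$ in expectation.

The vector $\bar x=z\sum_Jx^J$ lies in $\mathcal P$ and dominates each $zx^J$. By (1) and Proposition 1,
$$\mathbb E\,V^{\pi^{\bar x}}\ge\sum_J\mathbb E\,F_J(zx^J)\ge\sum_J\Big(\frac{\mathbb E\,g_J(D)}\Gamma-2\varepsilon'\Big)\ge\frac{V^{\pi^\circ}}\Gamma-\varepsilon.$$
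For the last assertion, take $\pi^\circ$ optimal and let $\varepsilon\to0$. The factor $\Gamma$ does not depend on $\varepsilon$, and $\mathcal P$ is compact. ∎

## C Appendix for Section 4.3

We use the following result of Jin et al. (2020, Section 3). For a tabular episodic MDP, $\operatorname{poly}(S,A,H,1/\eta,\log(1/\beta))$ reward-free episodes suffice to construct a model $\widehat P$ with the following property. With probability at least $1-\beta$, simultaneously for all Markov policies and all stage rewards in $[0,1]$, the values under $P$ and $\widehat P$ differ by at most $\eta$.

**Proof of Corollary 1.** Apply this result to all agents in parallel, independently of $D$, with $\eta\le1/K$. Run Algorithm 1 on $\widehat P$ with accuracy $\varepsilon/2$. Suppose all the models are accurate. The true dynamics enter the analysis in three places.

1. A set with estimated $M(C)<\mu$ has true $M(C)<\mu+1$. Since $\mu\ge8$, we have $(e-1)(\mu+1)\le2\mu$. So (2) and Lemma 5 are unchanged.
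2. The bound on $\mathbb E\,\Xi$ increases by at most $K\eta$ per block.
3. The value of the output changes by at most $K\eta$. Indeed, indicator rewards show that, for each agent, the total variation distances between its true and estimated occupancies sum over steps to at most $\eta$.

Inaccurate models cost at most $KH\beta$ in expectation. The total additional error is $O(KH(\eta+\beta))$. Take $\eta$ and $\beta$ to be small constant multiples of $\varepsilon/(KH)$. ∎

## D Appendix for Section 4.4

Conditioning on all policy randomness shows that it suffices to bound deterministic decentralized policies. Notation is local to each construction.

### D.1 Proof of Theorem 2

For an integer $d\ge2$, set
$$k=2^d,\quad K=k^d,\quad m=2d^2,\quad W=2^m=K^2,\quad H=W+1,\quad q=m^dW^2,\quad\kappa=8k.$$

Identify steps $2,\dots,H$ with the leaves of a binary tree of depth $m$, from left to right. A *schedule* $\tau$ is a sequence $0=\tau_0<\tau_1<\dots<\tau_d=m$. There are at most $m^d$ schedules.

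The *$\tau$-children* of a node at depth $\tau_{r-1}$ are its descendants at depth $\tau_r$, numbered from left to right. A *full $\tau$-subtree* starts at the root and contains $\kappa$ $\tau$-children of each of its nodes above depth $m$.

**Lemma 6 (A code).** There are maps $e_1,\dots,e_W:[q]^k\to[q]$ with the following property. For any lists $L_1,\dots,L_W\subseteq[q]$ of total size $N\le W$, at most $N$ words $w$ satisfy $e_j(w)\in L_j$ for $\kappa$ or more indices $j$.

*Proof.* Choose all values independently and uniformly. The case $N=0$ is trivial. For $N\ge1$, there are at most $(Wq)^N\le q^{2N}$ families of lists and at most $q^{k(N+1)}$ sets of $N+1$ words.

For fixed lists, the words qualify independently. Each does so with probability at most $(N/q)^{8k}\le q^{-4k}$. The total failure probability is at most $\sum_{N\ge1}q^{2N-3k(N+1)}<1$. ∎

**Lemma 7 (Finding a schedule).** Every set $Z$ of at least $(2\kappa m^2)^d$ leaves contains the leaves of a full $\tau$-subtree for some schedule $\tau$.

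*Proof.* Start with $Z_d=Z$ and $\tau_d=m$. Suppose $Z_r$ is a set of at least $\kappa$ nodes at depth $\tau_r$. Call a node *heavy* if it has at least $\kappa$ descendants in $Z_r$. The root is heavy, and heavy nodes have depth less than $\tau_r$.

Let $N$ count the heavy nodes with no heavy child. Then there are at most $Nm$ heavy nodes. Each member of $Z_r$ lies at or below a non-heavy child of a heavy node, so $|Z_r|\le2\kappa Nm$. Some depth $\tau_{r-1}$ contains at least $N/m$ heavy nodes. Let these form $Z_{r-1}$, so that
$$|Z_{r-1}|\ge|Z_r|/(2\kappa m^2).$$

Do this for $r=d,\dots,2$. Then $|Z_1|\ge\kappa$, which forces $\tau_1>0$. Select $\kappa$ members of $Z_1$, then $\kappa$ members of $Z_2$ below each, and so on. ∎

**The instance.** Index the agents by $i=(i_1,\dots,i_d)\in[k]^d$. Step 1 pays nothing and gives each agent an independent uniform *type* in $[q]$. For each schedule $\tau$ separately, agent $i$ labels nodes by the following rules.

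- The label of the root is its type.
- At a node $u$ of depth $\tau_{r-1}$, it chooses a word $w_u\in[q]^k$ whose $i_r$-th letter is the label of $u$.
- The $j$-th $\tau$-child of $u$ receives the label $e_j(w_u)$.

The agent's *location* at a leaf is the vector of that leaf's labels, one for each schedule. The reward is the largest number of agents at one location, divided by $K$.

These rules define an MDP. The state stores the type and the $d$ current words of every schedule. An action proposes a word for every pair $(\tau,r)$. A proposal is adopted only at the first leaf below the corresponding node. Proposals are adopted in order of increasing $r$, with the prescribed letter overwritten. The location is a function of $(h,i,s,a)$, and
$$\log n=O(m^d\,dk\log q)=2^{O(d\log d)}.$$

**Centralized value.** Fix a schedule. Suppose that at a node $u$ of depth $\tau_{r-1}$, the label of agent $i$ is a function $a_u(i_r,\dots,i_d)$. This holds at the root. The controller gives agent $i$ the word
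$$w_u=\big(a_u(c,i_{r+1},\dots,i_d)\big)_{c\in[k]}.$$
This word has the prescribed letter and does not depend on $i_1,\dots,i_r$. So the same property holds at the $\tau$-children of $u$. At the leaves, all agents have the same label. Hence $V^*=W$.

**Following a fixed target.** Fix a target location for each leaf, an agent $i$ and a schedule $\tau$. Define lists from the leaves upward. At a leaf, $L_u$ contains only the $\tau$-coordinate of the target. At a node $u$ of depth $\tau_{r-1}$ with $\tau$-children $u_1,u_2,\dots$, put
$$L_u=\{w_{i_r}:\ w\in[q]^k,\ e_j(w)\in L_{u_j}\text{ for at least }\kappa\text{ indices }j\}.$$
By Lemma 6 and induction, $|L_u|$ is at most the number of leaves below $u$. The lists do not depend on the agent's type.

Suppose the agent meets the target at every leaf of a full $\tau$-subtree. By upward induction, its label at each node $u$ of that subtree lies in $L_u$. In particular, its type lies in the root list. The probability that the type lies in the root list of some schedule is at most $m^dW/q=1/W$.

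By Lemma 7, the expected number of steps at which the agent meets the target is therefore at most
$$(2\kappa m^2)^d+1\le2K(16m^2)^d.\tag{4}$$

**Decentralized value.** Fix a deterministic decentralized policy. At each step, the agents' locations are independent. Let $N_{h,y}$ count the agents at location $y$ at step $h$, and let $\lambda_h=\max_y\mathbb EN_{h,y}$. Use the maximizing locations as the target in (4) and sum over agents. This gives
$$\sum_h\lambda_h\le2W(16m^2)^d.$$

By independence,
$$\mathbb E\,2^{\max_yN_{h,y}}\le1+\sum_y\big(e^{\mathbb EN_{h,y}}-1\big)\le1+Ke^{\lambda_h}.$$
Jensen's inequality gives $\mathbb E\max_yN_{h,y}\le\log_2(2K)+2\lambda_h$. Therefore
$$V^{\rm dec}\le\frac WK\Big(\log_2(2K)+4(16m^2)^d\Big)=\frac{V^*}{K}\,2^{O(d\log d)}.$$
Since $K=\sqrt{H-1}$ and $d=\Theta(\sqrt{\log H})$, the theorem follows. ∎

### D.2 Proof of Theorem 3

**The instance.** Let $t\ge2$ and $b=3t^7$, and take a prime $q\in[64t^{11},128t^{11}]$. Consider a complete $b$-ary tree with levels $0,\dots,t-1$. Index the children of each node by distinct elements $\xi\in\mathbb F_q$.

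Each node $u$ holds $t^2$ agents $(u,\alpha,\beta)$, with $\alpha,\beta\in[t]$. An agent at level $l$ has weight $b^{-l}/t^3$, so the weights sum to 1.

Step 1 pays nothing and gives each agent $i$ an independent uniform state $(\sigma_i,\eta_i)\in\mathbb F_q^2$. A joint state $\mathbf s$ determines two kinds of polynomial:

- the row polynomials $p_{u,\alpha}(y)=\sum_\beta\sigma_{(u,\alpha,\beta)}\,y^{\beta-1}$;
- for each node $u$, a polynomial $Q_u$ of degree less than $t^3$, whose coefficients list in a fixed order the values $\sigma_i$ at $u$ and its ancestors.

Let $u$ be the $\xi$-child of $w$. The *prescribed action* of agent $i=(u,\alpha,\beta)$ is
$$a^i(\mathbf s)=\Big(p_{u,\alpha},\ \big(p_{u,\gamma}(\eta_i)\big)_{\gamma\in[t]},\ Q_w(\xi)\Big)\in\mathbb F_q^{2t+1}.$$
Call its three parts the row, the column and the check. At the root, the check is 0.

Define $f_2(U)$ as the maximum, over reference joint states $\mathbf s'$, of the total weight of agents $i$ with $(2,i,s'^i,a^i(\mathbf s'))\in U$. This reward is XOS, and $V^*=1$. Also, $\log n=\Theta(t\log t)$.

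Fix a deterministic decentralized policy, so that each agent's action at step 2 is a function of its own state. For each outcome, fix a maximizing reference $\mathbf s'$. Call the agents that it counts *correct*. Call a node *active* if it holds a correct agent.

**Step 1: Agreement within a node.** Let $i=(u,\alpha,\beta)$, and let $i'$ be another agent at $u$. Say that $(i,i')$ is a *match* if both of the following hold:

- the row announced by $i$ has $\beta$-th coefficient $\sigma_i$;
- its value at $\eta_{i'}$ equals entry $\alpha$ of the column announced by $i'$.

Any two correct agents at a node form a match.

Condition on $\eta_i$ and $\sigma_{i'}$. As $\sigma_i$ varies, the rows that satisfy the first condition are distinct polynomials of degree less than $t$. Let $c_\eta$ count those that also satisfy the second condition when $\eta_{i'}=\eta$. Two such polynomials agree at fewer than $t$ points, so $\sum_\eta c_\eta(c_\eta-1)\le q^2t$. Hence $\sum_\eta c_\eta^2\le2q^2t$. By Cauchy–Schwarz, the probability of a match is
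$$q^{-2}\sum_\eta c_\eta\le\sqrt{2t/q}\le\frac1{4t^5}.$$

Each node therefore has at most $1/(4t)$ matches in expectation. Its number of correct agents is at most $\mathbf 1[\text{active}]$ plus its number of matches.

**Step 2: Agreement between levels.** For an internal node $w$, let $\mathcal Q_w$ be the set of polynomials $Q$ of degree less than $t^3$ with the following property: for at least $b/t$ children $\xi$, some agent at that child announces the check $Q(\xi)$.

At most $t^2b$ pairs of the form (child, check) are announced. Two distinct polynomials share fewer than $t^3$ of these pairs. If $\mathcal Q_w$ had $2t^3$ members, together they would cover at least
$$2t^3\cdot\frac bt-\frac{(2t^3)^2}{2}\,t^3=2t^2b-2t^9>t^2b$$
announced pairs. This is impossible, so $|\mathcal Q_w|<2t^3$.

Call $w$ *exceptional* if some $Q\in\mathcal Q_w$ has the true value $\sigma_i$ in the position of some agent $i$ at $w$ or an ancestor. The set $\mathcal Q_w$ depends only on the states at the children of $w$, so it is independent of these values. Thus
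$$\Pr[w\text{ is exceptional}]\le2t^6/q\le1/(4t).$$

Suppose that $w$ or an ancestor is active, and that at least $b/t$ children of $w$ are active. Then the polynomial $Q_w$ of the reference state lies in $\mathcal Q_w$ and has a true coefficient. So $w$ is exceptional.

**Step 3: A random path.** Choose an independent uniformly random path from the root to a leaf. Then $t^3\,\mathbb Ef_2$ is the expected number of correct agents on the path.

The first active node on the path contributes at most 1 to the number of active nodes. By Step 2, each node on the path is active and has an active proper ancestor with probability at most $1/(4t)+1/t$. Adding the matches from Step 1 gives
$$t^3\,\mathbb Ef_2\le1+t\Big(\frac1{4t}+\frac1t\Big)+t\cdot\frac1{4t}<3.$$
Hence $V^*/V^{\rm dec}\ge t^3/3$, where $t=\Theta(\log n/\log\log n)$. ∎

### D.3 Proof of Corollary 2

For the upper bound, make each agent's local history its state, and pay the whole reward, scaled to $[0,1]$, at step $H$. The new model has size $n'$ with $\log n'=O(H\log n)$. Apply Proposition 1 with $J=\{H\}$ and $z=1$, and let $\varepsilon'\to0$. The resulting ratio is $O(\log(2K)\log^2n')=O(H^2\log^3n)$.

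For the lower bound, keep only the root node of Appendix D.2 and give its agents weight $1/t^2$. After step 1, keep each state fixed. Let each agent announce its row and column one field element per step, and evaluate the same reward on the completed announcements. Then $H=2t+1$, $K=t^2$, $S=q^2$ and $A=q$, so $n=\operatorname{poly}(H)$. We have $V^*=1$, while Step 1 of Appendix D.2 gives $V^{\rm dec}\le2/t^2$. ∎
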